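# Posterior Sampling Can Be Intractable Near One Measurement and Easy Everywhere Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Jalal, Parulekar, Price and Xun showed that, if one-way functions exist, accurate denoisers for a prior $p(x)$ do not suffice to sample the posterior of a noisy linear measurement. We determine how much more an algorithm can be given without escaping this lower bound. It can be given accurate posterior samplers for *every linear inverse problem outside a small neighborhood of its target*.

Given a subspace $V\subset\mathbb R^d$ and a radius $k$, which may be as small as $d^{0.01}$, we construct a prior with two properties. Posterior sampling is intractable for every measurement that agrees with $V$ up to $(1-\varepsilon)k$ dimensions. Yet one polynomial-time algorithm samples the posterior for every measurement that differs from $V$ in at least $(1+\varepsilon)k$ dimensions. With exponentially hard one-way functions, the cost inside the ball is $2^{\widetilde\Omega(k)}$, which is optimal up to logarithmic factors in the exponent. The same method realizes arbitrary prescribed patterns of easy and hard measurements.

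## 1 Introduction

A diffusion model is trained on a single inverse problem, the removal of white Gaussian noise. It is then used as a prior for others, such as inpainting, deblurring and MRI reconstruction. In each of these we observe a noisy linear measurement $y$ of $x\sim p$ and want a sample from $p(x\mid y)$.

Gupta et al. [GJP+24] showed that this transfer can fail. Assuming one-way functions, there is a prior whose denoisers are small neural networks, but for which inpainting takes superpolynomial time. A natural response is to train on more than denoising, and conditional diffusion models are indeed trained on randomly drawn masks and other operators [SCC+22, MKO+26]. How rich must the family of solved problems be before a new problem becomes tractable?

There are grounds to expect that a rich family is enough. First, denoising is only a one-parameter family, while general measurements can probe the prior along any subspace at any precision. Second, some transfer is always possible, because a few extra measurements can be incorporated by rejection sampling. Third, the familiar priors that are easy for all matrices, such as Gaussian and log-concave priors, leave no room for a hard problem. Once a prior has discrete structure, an arbitrary matrix can mix the discrete variables, so one expects hard measurements to occur all over the place.

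We show that **hardness can be confined to a small ball around one measurement**. For example, take images with $d$ pixels and let $k=d^{0.01}$. There is a prior for which completing the right half of an image from a nearly noiseless left half is intractable. The problem takes polynomial time if *any* $2k$ further pixels are revealed, and also if *any* $2k$ of the observed pixels are hidden. Every circular blur is easy, at every noise level. So is every other matrix outside the ball, even one chosen with full knowledge of the prior.

**Precise statements.** We follow the setting of [GJP+24].

**Definition 1.1 (Measurement).** A measurement $(A,\beta)$ returns $y=Ax+\beta\xi$, where $\xi$ is a standard Gaussian vector. The matrix $A$ has $d$ columns and at most $d$ rows, $\|A\|\le1$, and $2^{-d}\le\beta\le2^d$.

**Definition 1.2 (Well-Modeled Distribution [GJP+24]).** Let $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The distribution $p$ is *$C$-well-modeled* if its covariance has norm $O(1)$ and, for each $\sigma\in[d^{-C},d^C]$, some ReLU network $\hat s_\sigma$ with polynomial size and weights satisfies
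$$\mathbb E_{p_\sigma}\|\hat s_\sigma-\nabla\log p_\sigma\|^2<\frac1{d^C\sigma^2}.$$

**Definition 1.3 (Posterior Samplers).** Suppose an algorithm maps $y$ to $\hat x\sim\hat p_{\mid y}$.

- It is a *$(\tau,\delta)$-posterior sampler* [GJP+24] if, with probability $1-\delta$ over $y$, its output can be coupled with $x\sim p(\cdot\mid y)$ so that $\Pr[\|x-\hat x\|>\tau]<\delta$.
- It is *$\delta$-accurate* if $\mathbb E_y\,\mathsf{TV}(\hat p_{\mid y},p(\cdot\mid y))\le\delta$.

By Markov's inequality, a $\delta$-accurate sampler is a $(0,2\sqrt\delta)$-posterior sampler. Our lower bounds use the weaker notion and our algorithms achieve the stronger one.

To compare measurements we use the *resolution matrix*
$$R=A^\top(AA^\top+\beta^2I)^{-1}A,\qquad 0\preceq R\preceq I.$$
A singular value $a$ of $A$ gives the eigenvalue $a^2/(a^2+\beta^2)$. So $R$ is close to $1$ on directions measured above the noise, and close to $0$ on directions measured below it.

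**Definition 1.4 (Distance to a Subspace).** Let $P$ be the orthogonal projection onto $V$. Define
$$\mathrm{loss}=\operatorname{tr}\big(P(I-R)\big),\qquad \mathrm{gain}=\operatorname{tr}\big((I-P)R\big),\qquad \Delta_V(A,\beta)=\max(\mathrm{loss},\mathrm{gain}).$$

Suppose $V$ is spanned by a set of pixels, $A$ is a mask, and $\beta\le d^{-1/2}$. Then, up to an additive $1$, the loss counts the pixels of $V$ that $A$ hides, and the gain counts the other pixels that $A$ reveals. Our main result is the following.

**Theorem 1.5 (Isolated Hardness).** *Assume that one-way functions exist, and fix constants $C>1$ and $\alpha,\varepsilon\in(0,1)$. Let $d$ be large, let $V\subset\mathbb R^d$ have dimension $m$, and let*
$$d^\alpha\le k\le\frac{m(d-m)}{(1+\varepsilon)d}.$$
*There is a $C$-well-modeled distribution on $\mathbb R^d$ such that:*

1. *For every measurement with $\Delta_V\le(1-\varepsilon)k$, $(\frac1{10},\frac1{10})$-posterior sampling takes superpolynomial time.*
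2. *A single polynomial-time algorithm, given $(A,\beta,y)$, is $d^{-C}$-accurate for every measurement with $\Delta_V\ge(1+\varepsilon)k$.*

In particular, part 1 applies to algorithms that may inspect and run the sampler of part 2. The upper limit on $k$ is essentially the best possible. Denoising with $\beta^2=(d-m)/m$ is at distance exactly $m(d-m)/d$, and the reverse diffusion solves it whenever the scores are accurate enough [CCL+23].

Call $f:\{0,1\}^n\to\{0,1\}^n$ *exponentially hard* if, for some constant $a>0$, no algorithm running in time $2^{an}$ inverts it with probability above $2^{-an}$.

**Theorem 1.6 (Isolated Hardness: Exponential Version).** *If exponentially hard one-way functions exist, then Theorem 1.5 holds with $\log^5d$ in place of $d^\alpha$, and the time in part 1 is $2^{\Omega(k/\log^3d)}$.*

This tradeoff between the radius and the hardness cannot be improved by much.

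**Theorem 1.7 (Upper Bound).** *Let $p$ have covariance of norm $O(1)$, and let $1\le k\le\dim V$ be an integer. Suppose every measurement with $\Delta_V\ge k$ has a $10^{-3}$-accurate sampler. Then every measurement $(A,\beta)$ has a $(\frac1{10},\frac1{10})$-posterior sampler that makes $O(1+1/\beta)^k$ calls to one of them, with polynomial work per call.*

For $\beta\ge1/\mathrm{poly}(d)$, the worst-case cost of solving a problem from all problems at distance $k$ therefore lies between $2^{\Omega(k/\log^3d)}$ and $2^{O(k\log d)}$. In particular, a ball of constant radius cannot be isolated at such noise levels.

Finally, the hard region need not be a ball. For subspaces $V_1,\dots,V_L$ with projections $P_j$, define the *profile* of a measurement to be the vector $(\operatorname{tr}(P_jR)/\dim V_j)_{j\le L}\in[0,1]^L$. It records what fraction of each subspace is resolved. Denoising problems have profiles on the diagonal $\{(r,\dots,r):0\le r\le1\}$.

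**Theorem 1.8 (Arbitrary Patterns).** *Assume that one-way functions exist. Fix constants $C>1$, $\alpha>0$ and $L$, and disjoint closed sets $\mathcal H,\mathcal E\subset[0,1]^L$ such that $\mathcal E$ contains the diagonal. For any subspaces $V_1,\dots,V_L$ of dimension at least $d^\alpha$, there is a $C$-well-modeled distribution for which part 1 of Theorem 1.5 holds for all measurements with profile in $\mathcal H$, and part 2 holds for all measurements with profile in $\mathcal E$.*

For instance, cut an image into $100$ patches. Inpainting from a set of whole patches can be hard exactly when the number of observed patches is prime.

**Remark 1.9 (Model of Computation).** Algorithms are randomized Boolean circuits, and time means circuit size. Accordingly, we assume one-way functions secure against circuits, whereas [GJP+24] states both its assumption and its conclusion for uniform algorithms. A circuit reads the leading bits of its real inputs. A real output is a finite binary expansion continued by random digits. Every matrix we invert has condition number $2^{\mathrm{poly}(d)}$, so polynomially many bits make rounding errors exponentially small, and we suppress them.

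## 2 Related Work

**Hardness of Posterior Sampling.** The closest work is [GJP+24]. We take from it the idea of encoding a seed $s$ and its image $f(s)$ so that isotropic noise never exposes the image without the seed. There the hard measurement is separated from the one-parameter family of denoising problems. Here it is separated from all linear measurements outside a ball.

Bruna and Han [BH24] obtain hardness from Ising models, which are posteriors of the uniform prior on the hypercube. Moitra, Risteski and Rohatgi [MRR26] prove NP-hardness for rank-one quadratic tilts with exponentially large entries. These two results concern worst-case tilts. We know of no earlier prior whose hard measurements are provably confined to a small set.

**Positive Results and Conditional Training.** Efficient posterior samplers are known under bounds on the susceptibility [BH24], under log-concavity [XGP25], and for Bernoulli–Gaussian priors with suitable sensing matrices [LXC26]. Mammadov et al. [MKO+26] express the posterior score through an anisotropic denoiser and train it over a distribution of operators. Our results show that, for general priors, such training carries no guarantee for an operator outside the range it covers (see Remark D.2).

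**Techniques.** Our codes are Wyner's wiretap codes [Wyn75], analyzed by threshold decoding and soft covering [HV93]. Xun and Price [XP26] used the sharp thresholds of random codebooks to prove query lower bounds for unconditional diffusion sampling. Placing non-Gaussian structure in a random subspace is standard in lower bounds for learning [DKS17], although our subspaces are public. The passage to polynomially many subspaces follows Newman's argument [New91]. Our sampler uses the decomposition of Bauerschmidt and Bodineau [BB19].

## 3 Proof Overview – Lower Bound

Let $f$ be one-way. The sample $x$ will contain a seed $s$ and its image $f(s)$. A measurement is hard if it reveals the image and hides the seed. It should be easy if it reveals the seed or hides the image.

**A first attempt.** Split $f(s)$ into shares whose XOR is $f(s)$, and write one share in each observed patch of an image. Write a copy of $s$ in each unobserved patch. Removing a patch hides the image, and adding one reveals the seed. So exactly one union of patches is hard.

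This does not survive general matrices. A matrix can read the few coordinates that carry the shares and ignore the rest of $V$. It can also take noisy linear combinations of the encoded bits, creating decoding problems that have nothing to do with $f$. We need an encoding on which *every* matrix acts in a simple way.

### 3.1 Making Every Measurement Diagonal

We store the bits in a short vector $w\in\{\pm1\}^N$ and draw $x\sim\mathcal N(Mw,\Gamma)$. We call $(M,\Gamma)$ a *frame*. Any measurement of $x$ is then a Gaussian observation of $w$ with some $N\times N$ precision matrix $H$.

If $\Gamma=I$ and the columns of $M$ are random unit-scale vectors in $V$, then $H\approx(1-\mathrm{loss}/m)I$. This is nearly diagonal, but it barely responds to a loss of $k\ll m$ dimensions. To make it respond, we *squeeze* $\Gamma$ to variance about $k/m$ along some random directions in $V$. Each unobserved dimension of $V$ adds variance about $1/m$ to these directions, so a loss of $k$ doubles their noise. We also *stretch* $\Gamma$ along random directions in $V^\perp$, until $k$ observed dimensions are enough to see them. For any fixed measurement, the result with high probability is
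$$H\approx\begin{pmatrix}\frac{\mathrm{gain}}{k+\mathrm{gain}}\,I&0\\[2pt]0&\left(\frac k{k+\mathrm{loss}}-\frac k{k+m}\right)I\end{pmatrix},$$
with error $O(\sqrt{N/k})$ in operator norm.

A matrix chosen after the frame could defeat this estimate. We therefore mix polynomially many frames, chosen so that every matrix defeats only a tiny fraction of them. Mixing also brings the covariance of the prior back to $O(1)$.

### 3.2 The Instance and the Reduction

We write $s$ in the first half of $w$ and $f(s)$ in the second. Each bit is encoded by a wiretap code of length $O(\log d)$. It can be read just above a chosen signal-to-noise ratio and is statistically hidden just below it. We place the two thresholds at $\mathrm{gain}=k$ and $\mathrm{loss}=k$.

Inside the ball, $y$ determines $f(s)$ and can be simulated without $s$. A posterior sample then contains a preimage. The sampler might answer in a different frame from the one we used, but this costs only a polynomial factor in the success probability.

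### 3.3 Sampling Outside the Ball

If the gain is large, we decode $s$ and condition on it. If the loss is large, we replace $f(s)$ by zeros, which hardly changes the law of $y$. Either way, $w$ splits into independent groups of $O(\log d)$ coordinates.

The groups interact only through the error in the display above. When $N\ll k/\log^2d$, this interaction is so weak that the posterior is a log-concave mixture of product distributions. We can then sample it and estimate its normalizing constant. The normalizing constants give the posterior over frames.

Denoising lies outside the ball, so the same sampler yields the score networks.

## 4 Proof Overview – Upper Bound

Fix a $k$-dimensional subspace $U\subset V$. After rotating $y$, at most $k$ of its coordinates depend on the component of $x$ in $U$. Deleting them leaves a measurement with loss at least $k$, for which we have a sampler. We restore the deleted coordinates by rejection sampling, as [GJP+24] does for the whole of $y$. The cost is exponential only in $k$.

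## 5 Conclusion and Future Work

Posterior sampling can remain intractable when all problems outside a small neighborhood of the target have been solved. For general priors, success on one family of inverse problems says nothing about a task even $d^{0.01}$ dimensions away.

Our balls are centered at subspaces. This covers masks, subsampled orthogonal transforms, and other measurements whose singular values mostly lie far from the noise level. We do not know whether a measurement with many singular values comparable to $\beta$, such as denoising at a single noise level, can be isolated in the same way. It would also be interesting to close the logarithmic gap between Theorems 1.6 and 1.7.

## A Lower Bound Instance

Throughout, $d$ is sufficiently large and $\log^5d\le k\le d$. We may assume that the one-way function $f$ preserves length [Gol01, Section 2.2].

### A.1 Frames

A *frame* is a pair $(M,\Gamma)$ with $M\in\mathbb R^{d\times N}$ and $\Gamma\succ0$. Given a measurement $(A,\beta)$, put
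$$\Omega=A\Gamma A^\top+\beta^2I,\qquad H=M^\top A^\top\Omega^{-1}AM,\qquad b=M^\top A^\top\Omega^{-1}y.$$
If $x\sim\mathcal N(Mw,\Gamma)$, then $y\sim\mathcal N(AMw,\Omega)$. Writing $\varphi_\Omega$ for the density of $\mathcal N(0,\Omega)$, we get
$$p(y\mid w)=\varphi_\Omega(y)\exp\left(b^\top w-\tfrac12w^\top Hw\right),\qquad b\mid w\sim\mathcal N(Hw,H).\tag{1}$$

Divide the $N$ coordinates into a constant number $q$ of equal parts, called *channels*. Channel $t$ has a *strength* $h_t(R)\in[0,1]$. We treat two settings at once.

- **Ball setting.** Here $q=2$, $\;h_1=1-\frac k{k+\mathrm{gain}}$ and $h_2=\frac k{k+\mathrm{loss}}-\frac k{k+m}$.
- **Pattern setting.** Each channel is assigned an orthogonal projection $P_t$ of rank at least $k$, with repetitions allowed, and $h_t=\operatorname{tr}(P_tR)/\operatorname{tr}P_t$.

Let $D=D(R)$ be the diagonal matrix that equals $h_t(R)$ on channel $t$.

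**Lemma A.1 (Frames).** *There is a universal constant $c_0\ge2$ such that the following holds in both settings. If $\log^2d\le N\le k/c_0^2$ and $d^5\le K\le\mathrm{poly}(d)$, then there are frames $(M_j,\Gamma_j)_{j\le K}$ such that:*

1. *For every measurement, all but at most $d^3$ of the frames satisfy $\|H_j-D\|\le c_0\sqrt{N/k}$.*
2. *Each of $\|M_j\|^2$, $\|\Gamma_j\|$ and $\|\Gamma_j^{-1}\|$ is at most $3d$.*
3. *$\frac1K\sum_jM_jM_j^\top\preceq\frac{2N}kI$ and $\frac1K\sum_j\Gamma_j\preceq2I$.*

*Proof.* We build a frame from a matrix $W\in\mathbb R^{d\times N}$ with independent centered Gaussian columns. We first analyze it for one fixed matrix $0\preceq R\preceq I$.

*Pattern setting.* Give the columns in channel $t$ covariance $P_t/\operatorname{tr}P_t$, and set $M=W$ and $\Gamma=I$. Then $H=W^\top RW$. Lemma G.1 with $Z=R$ gives $\|H-D\|=O(\sqrt{N/k})$ with probability at least $1-e^{-N}$.

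*Ball setting.* Let $W=[B\;\;T]$, where the $N/2$ columns of $B$ have covariance $(I-P)/k$ and those of $T$ have covariance $P/k$. With $J=\operatorname{diag}(I,-I)$, define
$$\Phi(R)=J+W^\top(R-P)W=\begin{pmatrix}I+B^\top RB&B^\top RT\\T^\top RB&-I-T^\top(I-R)T\end{pmatrix}.$$
The off-diagonal terms cancel in $z^\top J\Phi(R)z$, which is therefore at least $\|z\|^2$. So $\Phi(R)$ is invertible and $\|\Phi(R)^{-1}\|\le1$. Write $\Phi_0=\Phi(0)=\operatorname{diag}(I,-I-T^\top T)$, and set
$$M=W\Phi_0^{-1},\qquad\Gamma=I+W\Phi_0^{-1}W^\top=BB^\top+(I+TT^\top)^{-1}.$$
Let $X=W^\top RW$, so that $\Phi(R)=\Phi_0+X$. Applying the Woodbury identity to $\Omega=(AA^\top+\beta^2I)+AW\Phi_0^{-1}W^\top A^\top$ gives
$$W^\top A^\top\Omega^{-1}AW=X-X\Phi(R)^{-1}X=\Phi_0-\Phi_0\Phi(R)^{-1}\Phi_0.$$
Hence
$$H=\Phi(0)^{-1}-\Phi(R)^{-1}.\tag{2}$$

Let $F=\operatorname{diag}\big((1+\mathrm{gain}/k)I,\,(1+\mathrm{loss}/k)I\big)$. The columns of $WF^{-1/2}$ have covariances $(I-P)/(k+\mathrm{gain})$ and $P/(k+\mathrm{loss})$. The matrix $Z=R-P$ satisfies $\|Z\|\le1$ and
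$$\operatorname{tr}\big((I-P)Z^2\big)=\|R(I-P)\|_F^2\le\mathrm{gain},\qquad\operatorname{tr}(PZ^2)=\|(I-R)P\|_F^2\le\mathrm{loss}.$$
So Lemma G.1 applies to $F^{-1/2}W^\top ZWF^{-1/2}$, whose mean is $J-JF^{-1}$. With probability at least $1-e^{-N}$,
$$F^{-1/2}\Phi(R)F^{-1/2}=J+E,\qquad\|E\|=O(\sqrt{N/k})\le\tfrac12,$$
where the last inequality holds if $c_0$ is large. Since $F\succeq I$, it follows that $\|\Phi(R)^{-1}-JF^{-1}\|\le2\|E\|$.

The same estimate applies at $R=0$, where the gain is $0$ and the loss is $m$. Substituting both estimates in (2) gives $\|H-D\|=O(\sqrt{N/k})$ with probability at least $1-2e^{-N}$.

*Parts 2 and 3.* Draw $K$ independent copies $W_j$. In both settings,
$$MM^\top\preceq WW^\top,\qquad(1+\|W\|^2)^{-1}I\preceq\Gamma\preceq I+WW^\top.$$
The variable $\|W\|_F^2$ is stochastically dominated by $\chi^2_{Nd}/k$. So with probability $1-o(1)$, every copy has $\|W_j\|_F^2\le2d$. This gives part 2.

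Next, $\mathbb E\,WW^\top\preceq(N/k)I$. The average of the $W_jW_j^\top$ deviates from this mean by at most $\mathbb E\|W\|_F^4/K=O(d^{-3})$ in expected squared Frobenius norm. With probability $1-o(1)$, the deviation has norm at most $1/d\le N/k$. This gives part 3.

*Part 1.* Take a $d^{-2}$-net of $\{0\preceq R\preceq I\}$ in operator norm, with at most $(3d^2)^{d^2}$ points. At a given net point, the probability that at least $d^3$ frames violate the estimate on $\|H-D\|$ is at most $(2Ke^{-N})^{d^3}\le2^{-d^3}$. By a union bound, with probability $1-o(1)$ this happens at no net point.

When $\|W\|^2\le2d$, the map $R\mapsto H$ is $2d$-Lipschitz. In the ball setting this follows from (2) and $\|\Phi^{-1}\|\le1$. The map $R\mapsto D$ is $d$-Lipschitz. So passing from the net to a general $R$ adds error at most $3/d\le\sqrt{N/k}$. ∎

### A.2 Codes

We need a wiretap code for one bit that is symmetric under negation and tolerates small adversarial errors.

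**Lemma A.2 (Codes).** *For each $\gamma>0$ there is $c\in(0,1)$ such that the following holds for all $\theta\in[\gamma,1-\gamma]$ and all $\ell\ge\ell_0(\gamma)$. Let $h_\pm=\theta\pm\gamma/2$ and $\xi\sim\mathcal N(0,I_\ell)$. There are distributions $\pi_0,\pi_1$ on $\{\pm1\}^\ell$, each invariant under negation, and a map $\mathsf{Dec}$ computable with $2^{O(\ell)}$ operations, such that:*

1. *The laws of $w+\xi/\sqrt{h_-}$ for $w\sim\pi_0$ and for $w\sim\pi_1$ are within $e^{-c\ell}$ in total variation.*
2. *For $w\sim\pi_a$, with probability at least $1-e^{-c\ell}$, we have $\mathsf{Dec}(w+\xi/\sqrt{h_+}+v)=a$ for all $v$ with $\|v\|_1\le c\ell$.*

*Proof.* For $h\in(0,1]$, let $\bar\varphi_h$ be the density of $w+\xi/\sqrt h$ when $w$ is uniform. The density of $\mathcal N(w,I/h)$ at $z$ equals $e^{\iota_h(w,z)}\bar\varphi_h(z)$, where
$$\iota_h(w,z)=\sum_i\log\frac2{1+e^{-2hw_iz_i}}.$$
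For $z=w+\xi/\sqrt h$, this has mean $\ell I(h)$, where $I(h)$ is the mutual information of the binary-input Gaussian channel. The function $I$ is continuous and strictly increasing. By compactness there is $\rho=\rho(\gamma)>0$ with $I(h_+)-I(h_-)\ge6\rho$. Since $\iota_h$ is $2\sqrt\ell$-Lipschitz in $\xi$, it deviates from its mean by more than $\rho\ell$ with probability at most $2e^{-\rho^2\ell/8}$.

Draw two independent lists, each of $\lceil e^{(I(h_-)+2\rho)\ell}\rceil$ independent uniform words. Let $\pi_a$ be the law of a random word of list $a$ multiplied by a random sign.

For part 1, split the density of $\mathcal N(w,I/h_-)$ according to whether $\iota_{h_-}\le(I(h_-)+\rho)\ell$. The piece where this fails has mass at most $2e^{-\rho^2\ell/8}$. The other piece is at most $e^{(I(h_-)+\rho)\ell}\bar\varphi_{h_-}(z)$, and its mean over uniform $w$ is at most $\bar\varphi_{h_-}(z)$. So its average over a list has variance at most $e^{-\rho\ell}\bar\varphi_{h_-}(z)^2$. Integrating over $z$, the output density of each list has expected $L^1$ distance at most $e^{-\rho\ell/2}+4e^{-\rho^2\ell/8}$ from $\bar\varphi_{h_-}$. The random sign does not increase this distance, because $\bar\varphi_{h_-}$ is symmetric.

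For part 2, let $\mathsf{Dec}(z)=0$ exactly when some word $w'$ of list $0$, or the negation of one, has $\iota_{h_+}(w',z)\ge(I(h_+)-2\rho)\ell$. A perturbation with $\|v\|_1\le\rho\ell/2$ changes $\iota_{h_+}$ by at most $\rho\ell$.

- If $a=0$, the transmitted word passes the test for all such $v$, except with probability $2e^{-\rho^2\ell/8}$.
- If $a=1$, the unperturbed $z$ is independent of list $0$, and $\mathbb E_{w'}e^{\iota_{h_+}(w',z)}=1$. By Markov's inequality and a union bound, some candidate reaches $(I(h_+)-3\rho)\ell$ with probability at most $4e^{-\rho\ell}$.

Fix lists for which the sum of the two $L^1$ distances and the two error probabilities is at most its expectation. ∎

### A.3 The Prior

Fix a constant $\gamma>0$, and give each channel a threshold $\theta_t\in[\gamma,1-\gamma]$. Partition the channels into *puzzles*. Each puzzle consists of at least one *seed channel* and at least one *image channel*. Theorems 1.5 and 1.6 will use a single puzzle with one channel of each kind.

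We may take $C$ to be an integer. Choose the parameters in the following order:

- $K=d^{3C+10}$ and $\delta=K^{-2}$;
- $\ell=\Theta(\log d)$, large enough that $4de^{-c\ell}\le\delta$;
- $\eta=c_1/\ell$, where $c_1=\min(c\gamma/4,\,1/(4q))$;
- $n=\lfloor\eta^2k/(4c_0^2q\ell)\rfloor=\Theta(k/\log^3d)$ and $N=qn\ell$.

Take the frames of Lemma A.1. Call a frame *good* for a measurement if $\|H-D\|\le\eta$. For each measurement, all but $d^3$ frames are good, and they even satisfy the bound with $\eta/2$.

**Definition A.3 (Lower Bound Distribution).** A sample $x$ is drawn as follows.

1. For each puzzle, draw an independent uniform seed $s\in\{0,1\}^n$. Each of its seed channels carries the message $s$. Its image channels carry $n$-bit messages that are uniformly random subject to having XOR equal to $f(s)$.
2. Encode each bit of each message independently as a *block* of length $\ell$, using Lemma A.2 with the threshold of its channel. Concatenate the blocks to form $w\in\{\pm1\}^N$.
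3. Draw $\kappa$ uniformly from $\{1,\dots,K\}$, and output $x\sim\mathcal N(M_\kappa w,\Gamma_\kappa)$.

For a given measurement, call channel $t$ *clear* if $h_t\ge\theta_t+\gamma$, and *dark* if $h_t\le\theta_t-\gamma$. A puzzle is

- *solved* if one of its seed channels is clear;
- *hidden* if one of its image channels is dark;
- *posed* if all its image channels are clear and all its seed channels are dark.

### A.4 What a Measurement Reveals

**Lemma A.4.** *Fix a measurement, a good frame, and arbitrary messages for all channels.*

1. *A randomized polynomial-time decoder, given the frame, the measurement and $y$, outputs the messages of all clear channels. With probability at least $1-\delta$, it is correct simultaneously on all inputs $y'$ with $\|y'-y\|\le\beta\ell^{1/4}$.*
2. *Changing the messages of dark channels changes the law of $y$ by at most $\delta$ in total variation.*

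*Proof.* For part 1, let $E=H-D$, and let $\mathcal I$ be a block in a clear channel of strength $h$. By (1),
$$b_{\mathcal I}=hw_{\mathcal I}+(Ew)_{\mathcal I}+H_{\mathcal I\mathcal I}^{1/2}\,\xi,$$
where $\xi\sim\mathcal N(0,I_\ell)$ is independent of $w$. We bound three sources of error.

- Each coordinate of $Ew$ is a sum of independent symmetric terms, one for each block. By Cauchy–Schwarz, the squares of their maximum sizes sum to at most $\ell\eta^2$. By Hoeffding's inequality, $\|Ew\|_\infty\le2\eta\ell$ except with probability $2de^{-2\ell}$.
- We have $\|H_{\mathcal I\mathcal I}^{1/2}-\sqrt hI\|\le\sqrt\eta$, and $\|\xi\|\le3\sqrt\ell$ except with probability $e^{-2\ell}$.
- Replacing $y$ by $y'$ moves $b$ by at most $\|H\|^{1/2}\|\Omega^{-1/2}\|\,\|y'-y\|\le2\ell^{1/4}$.

So the statistic $b'$ computed from $y'$ satisfies $b'_{\mathcal I}/h=w_{\mathcal I}+\xi/\sqrt h+v$, where
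$$\|v\|_1\le\frac{2\eta\ell^2+3\sqrt\eta\,\ell+2\ell^{3/4}}\gamma=\frac{(2c_1+o(1))\,\ell}\gamma\le c\ell.$$
The decoder adds independent Gaussian noise of variance $1/h_+-1/h$ and applies $\mathsf{Dec}$. There are at most $d$ blocks, so the total failure probability is at most $4de^{-c\ell}\le\delta$.

For part 2, let $D'=D+\eta I\succeq H$. Append an observation $y''\sim\mathcal N((D'-H)^{1/2}w,I)$ with independent noise, and put $\tilde b=b+(D'-H)^{1/2}y''$. By (1), the likelihood of $(y,y'')$ depends on $w$ only through the factor $\exp(\tilde b^\top w-\frac12w^\top D'w)$. Thus $y$ can be simulated from $\tilde b$ without knowing $w$.

Now $\tilde b\sim\mathcal N(D'w,D')$ has independent blocks. A block in a dark channel is observed at strength $h_t+\eta\le\theta_t-\gamma/2$. By Lemma A.2, changing its bit changes its law by at most $e^{-c\ell}$. Summing over blocks proves the claim. ∎

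## B Lower Bound – Posterior Sampling Implies Inversion

**Lemma B.1.** *Suppose a puzzle is posed under $(A,\beta)$, and is solved under $(I,\sigma_0)$ for some constant $\sigma_0>0$. If $(A,\beta)$ has a $(\frac1{10},\frac1{10})$-posterior sampler of size $S$, then a circuit of size $\mathrm{poly}(S,d)$ inverts $f$ on $\{0,1\}^n$ with probability at least $1/(4K)$.*

*Proof.* Let $s$ be the seed of this puzzle. Call a frame *usable* if it is good for both measurements. For usable $j$, Lemma A.4 gives two procedures.

- $u_j(y)$ is the XOR of the decoded image channels. We fix the decoder's coins so that $\Pr[u_j(y)\ne f(s)\mid\kappa=j]\le\delta$.
- $\mathsf{Read}_j(x')$ adds $\mathcal N(0,\sigma_0^2I)$ to $x'$ and decodes a seed channel that is clear under $(I,\sigma_0)$. Given $\kappa=j$, with probability at least $1-\delta$ it returns $s$ for all $x'$ within $1/10$ of $x$. This uses $1/10\le\sigma_0\ell^{1/4}$.

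By Definition 1.3, the output $\hat x$ of the sampler can be coupled with $(x,y)$, and hence with $(\kappa,s,w,x,y)$, so that $\Pr[\|\hat x-x\|>1/10]\le1/5$. Under this coupling, the event
$$\mathcal G=\{\kappa\text{ is usable and }f(\mathsf{Read}_\kappa(\hat x))=u_\kappa(y)\}$$
has probability at least $4/5-2d^3/K-2\delta\ge3/4$.

We must pass from this coupling to a run of the sampler with fresh coins. For usable $j$, define
$$a_j(y)=\Pr[f(\mathsf{Read}_j(\hat x))=u_j(y)\mid y],\qquad p_j(y)=\Pr[\kappa=j\mid y],\qquad g_j(y)=\Pr[\mathcal G,\ \kappa=j\mid y].$$
The value $a_j(y)$ depends only on the law $\hat p_{\mid y}$, and not on the coupling. Also $g_j\le\min(a_j,p_j)$. By Cauchy–Schwarz, with sums over usable $j$,
$$\frac1K\sum_j\mathbb E[a_j(y)\mid\kappa=j]=\mathbb E\sum_jp_j(y)a_j(y)\ge\mathbb E\sum_jg_j(y)^2\ge\frac{\Pr[\mathcal G]^2}K\ge\frac1{2K}.$$
Fix a usable $j$ with $\mathbb E[a_j(y)\mid\kappa=j]\ge1/(2K)$. If we draw $y$ using frame $j$, run the sampler, and apply $\mathsf{Read}_j$, we get a preimage of $f(s)$ with probability at least $1/(2K)-\delta$.

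The inverter, given $f(s)$, carries out this experiment. It generates the other puzzles itself, and it writes $0^n$ on the seed channels of the posed puzzle. Those channels are dark, so by Lemma A.4 its success probability is at least $1/(2K)-2\delta\ge1/(4K)$. ∎

## C Lower Bound – Sampling for the Other Measurements

Call a distribution on $\{\pm1\}^N$ a *short product* if it consists of independent groups of at most $q\ell$ coordinates, each with an explicitly given law. Its *tilt* is its reweighting by $\exp(b^\top w-\frac12w^\top Hw)$.

**Lemma C.1.** *Let $\pi$ be a short product, and let $\|H-D\|\le\eta$. Given $b$, in polynomial time one can sample the tilt of $\pi$ to within $\delta$ in total variation. One can also estimate $Z=\mathbb E_\pi\exp(b^\top w-\frac12w^\top Hw)$ to within a factor $1\pm\delta$, with probability $1-\delta$.*

*Proof.* We use the decomposition of [BB19]. Let $G=D+\eta I-H$, so that $0\preceq G\preceq2\eta I$. On the hypercube, $w^\top(D+\eta I)w$ is a known constant. Also
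$$e^{w^\top Gw/2}=\mathbb E_{\xi\sim\mathcal N(0,I)}\,e^{\xi^\top G^{1/2}w}.$$
So $Z$ is a known multiple of $\int e^{-\phi}$, where
$$\phi(\xi)=\tfrac12\|\xi\|^2-\log\mathbb E_\pi\,e^{(b+G^{1/2}\xi)^\top w}.$$
The tilt is sampled by drawing $\xi$ with density proportional to $e^{-\phi}$, and then drawing $w$ from $\pi_\xi\propto\pi(w)e^{(b+G^{1/2}\xi)^\top w}$.

Each group takes at most $2^{q\ell}=\mathrm{poly}(d)$ values, so we can evaluate $\phi$ and sample $\pi_\xi$ by enumeration. The covariance of $\pi_\xi$ is block diagonal and has norm at most $q\ell$. Since $2\eta q\ell\le1/2$,
$$\tfrac12I\preceq\nabla^2\phi=I-G^{1/2}\operatorname{Cov}(\pi_\xi)\,G^{1/2}\preceq I.$$
Finally, $\|\nabla\phi(0)\|\le\sqrt N$. So Theorem G.2 applies. ∎

**Lemma C.2.** *One polynomial-time algorithm is $d^{-3C-6}$-accurate for every measurement under which each puzzle is solved or hidden.*

*Proof.* Define a *surrogate model* by changing Definition A.3 in one place. In each puzzle that is not solved, the image messages have XOR $0^n$ in place of $f(s)$.

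Group the blocks of $w$ by puzzle and by bit position. In the true model, $w$ is a short product given all the seeds. In the surrogate model, it is already a short product given the seeds of the solved puzzles.

> **Algorithm 1.** Input: $(A,\beta,y)$.
>
> 1. Compute $R$, find the solved puzzles, and discard the frames that are not good.
> 2. For each remaining frame $j$, decode the seeds of the solved puzzles as if $\kappa=j$. Let $\pi^j$ be the surrogate law of $w$ given these seeds. Estimate the normalizer $Z_j$ of its tilt by $(b_j,H_j)$.
> 3. Choose $\kappa=j$ with probability proportional to $\varphi_{\Omega_j}(y)Z_j$. Draw $w'$ from the tilt of $\pi^\kappa$. Draw the remaining seeds, bit by bit, from their surrogate law given $w'$.
> 4. Draw $w$ from the tilt of its true law given all the seeds. Output $x$ from its Gaussian law given $(\kappa,w,y)$.

By Lemma C.1, this runs in polynomial time.

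Let $\mathbf s$ be the tuple of seeds, and let $\mu$ be the true law of $(\kappa,\mathbf s,y)$. For a fixed value $\omega$ of the decoder's coins, let $\nu_\omega$ be the surrogate law of $(\kappa,\mathbf s,y)$ restricted to the following event: $\kappa$ is good, and the decoder for frame $\kappa$ returns the correct seeds of the solved puzzles. We do not renormalize $\nu_\omega$.

Every puzzle that is not solved has a dark image channel. The messages on its other image channels are independent and uniform in both models. So the messages in the two models can be coupled to differ only on dark channels. By part 2 of Lemma A.4, the two laws of $(\mathbf s,y)$ are within $\delta$ for every good frame. By part 1, the decoder errs with probability at most $\delta$ in the surrogate model. Therefore
$$\mathbb E_\omega\|\mu-\nu_\omega\|_1\le d^3/K+3\delta.$$

By (1), for good $j$ the density of $(\kappa,y)$ under $\nu_\omega$ at $(j,y)$ is $\varphi_{\Omega_j}(y)Z_j$ times a constant independent of $j$. So with exact subroutines, steps 1–3 sample $\nu_\omega(\kappa,\mathbf s\mid y)$. By Lemma G.3, this is within $d^3/K+3\delta$ of $\mu(\kappa,\mathbf s\mid y)$ on average. With an exact subroutine, step 4 samples the true law of $x$ given $(\kappa,\mathbf s,y)$.

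The errors in Lemma C.1 add $O(K\delta)=O(1/K)$. The total error is $O(d^3/K)\le d^{-3C-6}$. ∎

## D Lower Bound – ReLU Approximation of the Scores

**Lemma D.1.** *Under any measurement covered by Lemma C.2, a ReLU network with polynomial size and weights computes $\mathbb E[x\mid y]$ with mean squared error less than $d^{-3C}$. If Lemma C.2 covers every measurement $(I,\sigma)$, then the prior is $C$-well-modeled.*

*Proof.* By part 2 of Lemma A.1, the event $\|x\|>d^2$ contributes an exponentially small amount to $\mathbb E\|x\|^2$. Run Algorithm 1 independently $d^{3C+6}$ times. Replace each output of norm above $d^2$ by $0$, and average. As an estimate of $\mathbb E[x\mid y]$, the average has mean squared bias and variance both $O(d^4\cdot d^{-3C-6})$. Fixing the coins gives a deterministic circuit with mean squared error $O(d^{-3C-2})$.

A Boolean circuit can be simulated by a ReLU network with polynomial size and constant weights [GJP+24, Appendix G]. It remains to extract the bits of $y$. After a coordinate is scaled and shifted into $[0,1]$, its bits are produced by iterating $u\mapsto2u-\mathbf 1[u\ge1/2]$. Replace the indicator by a ramp of width $2^{-\mathrm{poly}(d)}$. This needs only constant weights, since a steep slope is a chain of doublings.

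The bits are then exact unless some coordinate is out of range or some iterate lands on a ramp. Each coordinate of $y$ has Gaussian tails and density at most $1/\beta\le2^d$, so this event can be made exponentially unlikely. We clip each output coordinate to $[-d^2,d^2]$, which makes its contribution negligible. This proves the first claim.

For $A=I$ and $\beta=\sigma$, Tweedie's formula gives $\nabla\log p_\sigma(y)=(\mathbb E[x\mid y]-y)/\sigma^2$. The mean squared score error is thus less than $d^{-3C}/\sigma^4$, which is at most $1/(d^C\sigma^2)$ for $\sigma\ge d^{-C}$.

Finally, the blocks of $w$ carry independent random signs, so they are uncorrelated and $\mathbb E\,ww^\top\preceq\ell I$. By part 3 of Lemma A.1,
$$\mathbb E\,xx^\top\preceq(2+2\ell N/k)I\preceq3I.\qquad∎$$

**Remark D.2 (Conditional Diffusion Models).** In Theorem 1.5, suppose $k=o(d-m)$. Then each measurement with $\Delta_V\ge(1+2\varepsilon)k$ and $\beta\ge1/\mathrm{poly}(d)$ also has accurate *conditional* score networks for all $\sigma\in[d^{-C},d^C]$.

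To see this, note that the pair $(y,\,x+\sigma\xi')$, with fresh noise $\xi'$, is equivalent to a single measurement. With $t=\sigma^{-2}$, its resolution matrix $R'$ satisfies
$$R'\succeq R,\qquad R'\succeq\tfrac t{1+t}I,\qquad I-R'\succeq\tfrac1{1+t}(I-R).$$
Suppose the gain of $R'$ is below $(1+\varepsilon)k$. The first inequality then shows that $R$ has loss at least $(1+2\varepsilon)k$. The second shows that $t=o(1)$, and so the third shows that $R'$ has loss at least $(1+\varepsilon)k$. In all cases $R'$ lies outside the ball, and Lemma D.1 applies to it.

## E Lower Bound – Putting It All Together

*Proof of Theorems 1.5 and 1.6.* Use the ball setting with a single puzzle. Channel 1 is the seed channel and channel 2 is the image channel. Set
$$\gamma=\frac\varepsilon{12},\qquad\theta_1=\frac12,\qquad\theta_2=\frac12-\frac k{k+m}.$$
Then
$$h_1-\theta_1=\frac12-\frac k{k+\mathrm{gain}},\qquad h_2-\theta_2=\frac k{k+\mathrm{loss}}-\frac12.$$
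The function $k/(k+u)$ is at least $\frac12+\gamma$ for $u\le(1-\varepsilon)k$, and at most $\frac12-\gamma$ for $u\ge(1+\varepsilon/2)k$. The hypothesis on $k$ implies that $m$ and $d-m$ are both at least $(1+\varepsilon)k$. In particular $\theta_2\in[\gamma,1-\gamma]$, as required. We obtain three cases.

- If $\Delta_V\le(1-\varepsilon)k$, the puzzle is posed.
- If $\mathrm{gain}\ge(1+\varepsilon/2)k$, it is solved.
- If $\mathrm{loss}\ge(1+\varepsilon/2)k$, it is hidden.

Part 2 of Theorem 1.5 now follows from Lemma C.2.

A denoising measurement has $R=rI$ for some $r\in[0,1]$, so
$$\Delta_V=\max\big(m(1-r),\,(d-m)r\big)\ge\frac{m(d-m)}d\ge(1+\varepsilon)k.$$
By Lemma D.1, the prior is $C$-well-modeled.

For $\sigma_0^2=\varepsilon/3$, the measurement $(I,\sigma_0)$ has gain $(d-m)/(1+\sigma_0^2)\ge(1+\varepsilon/2)k$, so it solves the puzzle. By Lemma B.1, a sampler of size $S$ for any measurement with $\Delta_V\le(1-\varepsilon)k$ yields an inverter of size $\mathrm{poly}(S,d)$ with success probability $1/\mathrm{poly}(d)$.

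If $k\ge d^\alpha$, then $d\le\mathrm{poly}(n)$, so $S$ must be superpolynomial. If $f$ is exponentially hard and $k\ge\log^5d$, then $n=\Omega(\log^2d)$ and $\mathrm{poly}(d)=2^{o(n)}$. Hence $S=2^{\Omega(n)}=2^{\Omega(k/\log^3d)}$. ∎

*Proof of Theorem 1.8.* If $\mathcal H$ is empty, a Gaussian prior suffices. Otherwise use the pattern setting with $k=d^\alpha$, and let $4\gamma$ be the $\ell_\infty$ distance between $\mathcal H$ and $\mathcal E$. Cover $\mathcal H$ by finitely many $\ell_\infty$ balls of radius $\gamma$ with centers in $\mathcal H$. For each center $z$, create a puzzle with the following channels, each assigned the projection onto $V_j$:

- an image channel with threshold $z_j-2\gamma$, for each $j$ with $z_j\ge3\gamma$;
- a seed channel with threshold $z_j+2\gamma$, for each $j$ with $z_j\le1-3\gamma$.

The number of channels is constant, and all thresholds lie in $[\gamma,1-\gamma]$. The all-zeros and all-ones vectors lie in $\mathcal E$. So some coordinate of $z$ is at least $4\gamma$, and some coordinate is at most $1-4\gamma$. Thus each puzzle has channels of both kinds. It is also solved under $(I,\sqrt\gamma)$, where every strength is at least $1-\gamma$.

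A profile in $\mathcal H$ is within $\gamma$ of some center, and that center's puzzle is posed. Lemma B.1 then gives hardness as before.

Now let $r\in\mathcal E$, and let $z$ be any center. Some $j$ has $|r_j-z_j|\ge4\gamma$. If $r_j<z_j$, the image channel for $j$ exists and is dark. If $r_j>z_j$, the seed channel for $j$ exists and is clear. So every puzzle is solved or hidden, and Lemma C.2 applies. Since $\mathcal E$ contains the diagonal, Lemma D.1 shows that the prior is $C$-well-modeled. ∎

## F Upper Bound

*Proof of Theorem 1.7.* In this proof $\delta=10^{-3}$. Fix a $k$-dimensional subspace $U\subset V$. In a suitable orthonormal basis, write $y=(y_1,y_2)$, where $y_2$ is the component in $AU$ and has dimension $k'\le k$. Then $y_i=A_ix+\beta\xi_i$ with independent noises, and $A_1U=0$. The resolution matrix of $(A_1,\beta)$ vanishes on $U$, so its loss is at least $k$. It therefore has a $\delta$-accurate sampler.

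Call this sampler repeatedly on $y_1$, and accept its output $x$ with probability $\exp(-\|y_2-A_2x\|^2/2\beta^2)$.

Let $\mu$ be the true law of $(x,y)$. Let $\nu$ be the law in which $y_1$ has its true marginal, $x$ comes from the sampler, and $y_2=A_2x+\beta\xi_2$. Then $\mathsf{TV}(\mu,\nu)\le\delta$. An accepted sample has law exactly $\nu(x\mid y)$, which is $2\delta$-accurate by Lemma G.3.

Each round accepts with probability $(2\pi\beta^2)^{k'/2}\,\nu(y_2\mid y_1)$. By Chebyshev's inequality, with $\mu$-probability at least $1-\delta$, the vector $y_2$ lies in a fixed ball $\mathcal B$ of radius $O((1+\beta)\sqrt{k'})$. This ball has volume $O(1+\beta)^{k'}$. The event
$$\{y_2\in\mathcal B\ \text{ and }\ \nu(y_2\mid y_1)<\delta/\operatorname{vol}(\mathcal B)\}$$
has probability at most $\delta$ under $\nu$, and so at most $2\delta$ under $\mu$. Hence, with probability at least $1-3\delta$ over $y$, each round accepts with probability at least $\delta/O(1+1/\beta)^k$.

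For such $y$, stopping after $O(1+1/\beta)^k$ rounds fails with probability at most $\delta$. The resulting sampler is $6\delta$-accurate. Since $6\delta<1/100$, Markov's inequality shows that it is a $(\frac1{10},\frac1{10})$-posterior sampler. ∎

## G Utility Results

**Lemma G.1.** *Let $N\le k$, and let $W\in\mathbb R^{d\times N}$ have independent columns $\mathcal N(0,\Lambda_i)$. Let $Z$ be symmetric with $\|Z\|\le1$. Suppose $\|\Lambda_i\|\le1/k$ and $\operatorname{tr}(\Lambda_iZ^2)\le1$ for all $i$. Then, with probability at least $1-e^{-N}$,*
$$\big\|W^\top ZW-\operatorname{diag}\big(\operatorname{tr}(\Lambda_iZ)\big)\big\|=O(\sqrt{N/k}).$$

*Proof.* For a unit vector $a$, we have $Wa\sim\mathcal N(0,\Lambda)$ with $\Lambda=\sum_ia_i^2\Lambda_i$. The matrix $Y=\Lambda^{1/2}Z\Lambda^{1/2}$ satisfies $\|Y\|\le1/k$ and $\|Y\|_F^2\le\|\Lambda\|\operatorname{tr}(\Lambda Z^2)\le1/k$. The Hanson–Wright inequality [RV13] gives
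$$\Pr\big[|a^\top W^\top ZWa-\operatorname{tr}Y|>u\big]\le2e^{-\Omega(\min(u^2/\|Y\|_F^2,\;u/\|Y\|))}\le2e^{-\Omega(k\min(u^2,u))}.$$
Take $u$ to be a large constant times $\sqrt{N/k}$, and take a union bound over a $\frac14$-net of the unit sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. ∎

**Theorem G.2 (Log-Concave Sampling and Integration; special case of [AK91, LV06]).** *Let $\phi:\mathbb R^N\to\mathbb R$ satisfy $\frac12I\preceq\nabla^2\phi\preceq I$ and $\|\nabla\phi(0)\|\le\sqrt N$. With $\mathrm{poly}(N,1/\delta)$ operations and evaluations of $\phi$, one can sample the density proportional to $e^{-\phi}$ to within $\delta$ in total variation, and estimate $\int e^{-\phi}$ to within a factor $1\pm\delta$ with probability $1-\delta$.*

**Lemma G.3.** *Let $\mu$ be a probability measure and $\nu$ a finite nonnegative measure on pairs $(z,y)$. Define $\nu(\cdot\mid y)$ arbitrarily where $\nu$ has no mass. Then*
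$$\mathbb E_{y\sim\mu}\,\mathsf{TV}\big(\mu(\cdot\mid y),\nu(\cdot\mid y)\big)\le\|\mu-\nu\|_1.$$

*Proof.* Let $\nu'$ have the $y$-marginal of $\mu$ and the conditionals of $\nu$. Then $\|\nu-\nu'\|_1$ equals the $L^1$ distance between the two $y$-marginals, which is at most $\|\mu-\nu\|_1$. The left side of the claim is $\frac12\|\mu-\nu'\|_1$, so the triangle inequality finishes the proof. ∎
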